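# A Short Proof That Subgraph Random Walks Estimate Motif Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lui, Ribeiro, Towsley, Zhao, and Guan estimate the motif concentrations of a network from a random walk on its connected induced subgraphs. Their main result is that the estimators SRW, PSRW, and MSS are asymptotically unbiased. We prove this from first principles, for all three estimators at once. The key fact is that an explicit nonnegative quadratic in the walk's edge counts grows by exactly one per step in expectation. The proof needs no stationary distribution, return times, or Poisson equation, and it quotes no law of large numbers. It gives almost sure convergence from any start and an explicit $O(1/B)$ bound on the mean square error after $B$ steps. We also give a one-paragraph proof that the state space of the walk is connected.

## 1. Introduction

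The frequencies of small connected patterns, or motifs, are a standard summary of the local structure of social and biological networks [Milo et al. 2002]. When a network can be reached only through queries, these frequencies have to be estimated by crawling. Wang et al. [2014] do so with a random walk whose states are connected induced subgraphs (CISes). Their Theorems 3.4–3.6 state that three reweightings of this walk give asymptotically unbiased estimates.

Their analysis shows by induction that the state space is connected, shows that it is non-bipartite under a mild condition, and computes a separate limit for each estimator. The probabilistic work is done by two quoted ergodic theorems, one for nodes and one for edges. Chen et al. [2016] streamline and generalize the analysis of PSRW, but they too quote the ergodic theorem, along with the connectivity result.

This paper gives a complete proof from three observations.

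1. Along any walk in the network, the $k$ most recently visited nodes form a CIS. Hence the state space is connected.
2. A certain sum of squared differences between the random walk's counts, plus one nonnegative term, has expectation exactly $B$ after $B$ steps. Hence all edges are crossed almost equally often.
3. The total weight that each estimator gives to a CIS is an average of edge counts. Hence all CISes receive almost the same weight.

Section 2 fixes the setting and Section 3 states the results. Section 4 compares the proof with earlier ones, Section 5 reviews related work, and Section 6 concludes. The Appendix contains the proofs.

## 2. Problem Formulation

Let $G=(V,E)$ be a finite, simple, connected graph, whose edges may carry labels such as directions or signs. (Disconnected graphs are discussed after Theorem 3.3.) We identify a CIS with its node set and write $C^{(k)}$ for the set of $k$-node CISes. This set is partitioned into classes $C_i^{(k)}$, usually by labeled isomorphism, although any partition will do. The quantities to be estimated are the *concentrations*

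$$\omega_i^{(k)}=\frac{|C_i^{(k)}|}{|C^{(k)}|}.$$

Two immediate facts ensure that the walk and the estimators below are well defined.

- **(F1)** A CIS other than $V$ lies in a CIS with one more node: add a neighbor.
- **(F2)** A CIS with at least two nodes contains at least two CISes with one node fewer: delete either of two leaves of a spanning tree.

## 3. Analysis of the Subgraph Sampling Methods

Fix $1\le k<|V|$. The walk and the three estimators in this section are those of Wang et al. [2014]. Table I collects the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $G^{(k)}$ | relationship graph on the $k$-node CISes |
| $d(s)$ | degree of $s$ in $G^{(k)}$ |
| $M$, $\Delta$ | number of arcs and diameter of $G^{(k)}$ |
| $N(s,t)$ | number of steps from $s$ to $t$ among the first $B$ steps |
| $a(s)$ | average of $N(s,t)$ over the neighbors $t$ of $s$ |
| $D_B$ | largest arc count minus smallest arc count |
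| $I(x)$ | number of $k$-node CISes inside $x\in C^{(k+1)}$ |
| $O(x)$ | set of $k$-node CISes containing $x\in C^{(k-1)}$ |

### 3.1. CIS relationship graph

The graph $G^{(k)}$ has node set $C^{(k)}$, with $s\sim t$ when $s\cup t\in C^{(k+1)}$. For $k\ge2$ this just says that $|s\cap t|=k-1$, because overlapping connected sets have a connected union. For $k=1$ it gives $G$ itself. By (F1) and (F2), every degree $d(s)$ is positive. An *arc* is an ordered pair $(s,t)$ with $s\sim t$.

**Theorem 3.1.** *The graph $G^{(k)}$ is connected.*

We write $\Delta$ for its diameter and $M$ for its number of arcs.

### 3.2. Subgraph random walk (SRW)

Let $s_1\in C^{(k)}$ be arbitrary. Given $s_1,\dots,s_j$, let $s_{j+1}$ be a uniformly random neighbor of $s_j$ in $G^{(k)}$. The SRW estimator is

$$\hat\omega_i^{(k)}=\frac1L\sum_{j=1}^B\frac{\mathbf 1(s_j\in C_i^{(k)})}{d(s_j)}.\tag{1}$$

Here $L$, like $H$ and $Q$ below, is the positive number that makes the estimates sum to one over $i$.

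For an arc $(s,t)$, let $N(s,t)$ be the number of $j\le B$ with $(s_j,s_{j+1})=(s,t)$. Put

$$a(s)=\frac1{d(s)}\sum_{t\sim s}N(s,t)=\frac{\#\{j\le B:s_j=s\}}{d(s)},\qquad D_B=N_{\max}-N_{\min},$$

where $N_{\max}$ and $N_{\min}$ are the largest and smallest of the $M$ arc counts.

**Theorem 3.2.** *We have $\mathrm E[D_B^2]\le(\Delta+2)B$, and $D_B/B\to0$ almost surely.*

### 3.3. Pairwise subgraph random walk (PSRW)

Step $j$ of the walk reveals the $(k+1)$-node CIS $s_j^*=s_j\cup s_{j+1}$. For $x\in C^{(k+1)}$, let $I(x)$ count the $k$-node CISes inside $x$. By (F2), $I(x)\ge2$. The PSRW estimator is

$$\tilde\omega_i^{(k+1)}=\frac1H\sum_{j=1}^B\frac{\mathbf 1(s_j^*\in C_i^{(k+1)})}{I(s_j^*)\,(I(s_j^*)-1)}.\tag{2}$$

This is Eq. (2) of Wang et al. with both $k$ and $B$ shifted by one, so that all estimators refer to the same walk.

### 3.4. Mix subgraph sampling (MSS)

MSS reports (1), (2), and a third estimate, defined for $k\ge2$. For $x\in C^{(k-1)}$, let $O(x)$ be the set of $k$-node CISes containing $x$. It is nonempty by (F1). The third estimate is

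$$\breve\omega_i^{(k-1)}=\frac1Q\sum_{j=1}^B\frac1{d(s_j)}\sum_{x\in C_i^{(k-1)},\ x\subset s_j}\frac1{|O(x)|}.\tag{3}$$

The main theorem covers all three.

**Theorem 3.3.** *Let $\omega_B$ be any of the estimators (1), (2), (3), and let $\omega$ be the concentration it estimates. For every trajectory and every $B\ge1$,*

$$|\omega_B-\omega|\le \frac{M D_B}{B}.\tag{4}$$

*Consequently, from any start, $\omega_B\to\omega$ almost surely and*

$$(\mathrm E[\omega_B]-\omega)^2\le \mathrm E[(\omega_B-\omega)^2]\le\frac{M^2(\Delta+2)}{B}.$$

*In particular, $\omega_B$ is asymptotically unbiased.*

**Remark:** Theorems 3.4–3.6 of Wang et al. assume that $G^{(k)}$ is connected and non-bipartite, with $k\ge2$, and do not explicitly require $G$ to be connected. That form follows from ours. Adjacent CISes overlap, so their hypothesis puts all $k$-node CISes in one component $G_0$ of $G$. This component has more than $k$ nodes, and every other component has fewer than $k$. Applying Theorem 3.3 to $G_0$ gives:

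- their Theorem 3.4 (SRW), directly;
- their Theorem 3.5 (PSRW), on replacing $k$ by $k-1$, since a walk on $G^{(k-1)}$ cannot take a step outside $G_0$;
- their Theorem 3.6 (MSS), provided no component has exactly $k-1$ nodes.

The last proviso says that every $O(x)$ is nonempty. Their proof uses it tacitly, and it cannot be dropped. For example, let $k=4$ and let $G$ be the disjoint union of $K_5$ and a three-node path. Then (3) always estimates the triangle concentration as $1$, while the true value is $10/11$.

## 4. Comparison with Earlier Proofs

Once the ergodic theorem and connectivity are quoted, what remains is short in any treatment. The comparison must therefore be between complete arguments. The shortest we can assemble from the literature combines the reweighting of Chen et al. [2016] with a known proof of each quoted result.

**The law of large numbers.** There are two standard elementary proofs.

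- The regeneration proof [Norris 1997, Section 1.10] cuts the walk into excursions. It needs the strong Markov property, finiteness of mean return times, the strong law for independent variables, and an identification of the excursion means.
- The martingale proof (see Meyn and Tweedie [2009, Chapter 17] for the method) identifies the stationary distribution and shows that the Poisson equation has a solution. It then writes the sum as a martingale plus a bounded term and applies a law of large numbers for martingales.

Here the only computation involving the law of the walk is one average over the neighbors of one node, in Eq. (7). The function being averaged is explicit, so nothing has to be solved for or shown to exist. It controls node and edge counts together, so no chain on pairs of states is needed. Cauchy–Schwarz and the convergence of $\sum n^{-2}$ finish the argument.

**Connectivity.** Wang et al. use induction on $k$ and lift paths from $G^{(k)}$ to $G^{(k+1)}$. Elbassioni [2015, Lemma 1] first moves one set until it meets the other, and then enlarges a common connected part using contraction and spanning trees. Our proof reads the required path directly off a single walk in $G$.

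**The estimators.** The one deterministic inequality (4) replaces three limit computations, each with its own numerator and denominator.

## 5. Related Work

Random walks on subgraphs were used for motif estimation by Bhuiyan et al. [2012]. The estimators studied here, their asymptotic unbiasedness, the statement of Theorem 3.1, and the multiplicity $I(x)(I(x)-1)$ are due to Wang et al. [2014]. The convention $G^{(1)}=G$ follows Chen et al. [2016], whose strong law already requires only irreducibility. Dropping non-bipartiteness is therefore not new.

Chen et al. also prove tail bounds in terms of the mixing time. Mixing times of this walk and its variants are studied by Matsuno and Gionis [2020] and Bressan [2021]. Our error bound is a by-product of the proof and is not meant to compete with those results.

Several ingredients have relatives elsewhere. It is classical that a random walk stopped on returning to its start crosses all arcs equally often in expectation [Aldous and Fill 2002], although this alone does not bound fluctuations. Holroyd and Propp [2010, Proposition 13] analyze rotor walks through the one-step change of a potential that, like ours, includes a term for the walker's position. They apply it with hitting probabilities and hitting times, whereas our potential is built from the walk's own counts. Cooper et al. [2009] deduce equal edge frequencies from a local fairness rule for deterministic walks. Passing from second moments to almost sure convergence along the squares is a classical device [Chung 2001, Section 5.1].

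We know of no earlier appearance of Lemma A.1 or of the argument in Section A.1, though both are elementary enough to be folklore.

## 6. Conclusions

SRW, PSRW, and MSS converge for a common reason: each weights a CIS by an average of arc counts, and the arc counts differ from one another by $o(B)$. An exact one-step identity, together with connectivity, proves the latter without the ergodic theory of Markov chains.

## Appendix

**Lemma A.1.** *With $N$ and $a$ taken after $B\ge0$ steps, define*

$$\Phi_B=\sum_{\text{arcs }(s,t)}\big(N(s,t)-a(s)\big)^2+\sum_{\text{edges }\{s,t\}}\big(a(s)-a(t)\big)^2+2a(s_{B+1}),\tag{5}$$

*where the sums run over the arcs and edges of $G^{(k)}$. Then $\mathrm E[\Phi_B]=B$.*

*Proof.* Since $a(s)$ is the average of $N(s,t)$ over $t\sim s$, the first sum equals $\sum_{\text{arcs}} N(s,t)^2-\sum_s d(s)a(s)^2$. The second equals $\sum_s d(s)a(s)^2-2\sum_{\text{edges}}a(s)a(t)$. Hence

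$$\Phi_B=\sum_{\text{arcs}}N(s,t)^2-2\sum_{\text{edges}}a(s)a(t)+2a(s_{B+1}).\tag{6}$$

Condition on $s_1,\dots,s_{B+1}$. Write $s=s_{B+1}$, and let $\bar a$ be the average of $a$ over the neighbors of $s$. The next step goes to a uniform neighbor $t$ of $s$. It raises $N(s,t)$ by $1$ and $a(s)$ by $1/d(s)$, and leaves all other values of $N$ and $a$ unchanged. In terms of the values before the step, the three terms of (6) therefore change by $2N(s,t)+1$, by $-2\bar a$, and by $2a(t)-2a(s)$. Thus

$$\Phi_{B+1}-\Phi_B=1+2\big(N(s,t)-a(s)\big)+2\big(a(t)-\bar a\big).\tag{7}$$

Both brackets average to zero over $t\sim s$. Since $\Phi_0=0$, the lemma follows. ∎

### A.1. Proof of Theorem 3.1

Given $s,t\in C^{(k)}$, take a walk in $G$ that first visits all of $s$ without leaving $s$, then travels to $t$, and finally visits all of $t$ without leaving $t$. From the end of the first phase onward, let $U$ be the set of the $k$ distinct nodes visited most recently. Then $U$ is the node set of a final stretch of the walk so far, so it is a CIS. A step to a node of $U$ leaves $U$ unchanged. A step to a node $v\notin U$ replaces one member of $U$ by $v$, and this is a move in $G^{(k)}$ because $U\cup\{v\}$ is connected. The set $U$ starts as $s$ and ends as $t$. ∎

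### A.2. Proof of Theorem 3.2

Choose distinct arcs $(s,t)$ and $(s',t')$ with counts $N_{\max}$ and $N_{\min}$. By Theorem 3.1 there is a shortest path $s=u_0,\dots,u_r=s'$, with $0\le r\le\Delta$. Then

$$D_B=\big(N(s,t)-a(s)\big)+\sum_{j=1}^r\big(a(u_{j-1})-a(u_j)\big)+\big(a(s')-N(s',t')\big).$$

The squares of these $r+2$ differences are distinct terms of (5), and every term of (5) is nonnegative. Cauchy–Schwarz gives $D_B^2\le(\Delta+2)\Phi_B$, so $\mathrm E[D_B^2]\le(\Delta+2)B$ by Lemma A.1.

The series $\sum_n(D_{n^2}/n^2)^2$ therefore has expectation at most $(\Delta+2)\sum_n n^{-2}<\infty$. So it converges almost surely, and $D_{n^2}/n^2\to0$ almost surely. One step raises $D_B$ by at most one, so $D_B\le D_{n^2}+2n$ whenever $n^2\le B<(n+1)^2$. Hence $D_B/B\to0$ almost surely. ∎

### A.3. Proof of Theorem 3.3

Let $C$ be the set of CISes of the size being estimated, and let $C_i\subseteq C$ be the class in question. Collecting the terms that belong to each $x\in C$ gives $\omega_B=W(C_i)/W(C)$, where $W(A)=\sum_{x\in A}W(x)$ and

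$$W(x)=\begin{cases}
a(x) & \text{for (1)},\\[4pt]
\dfrac1{I(x)(I(x)-1)}\displaystyle\sum_{\text{arcs }(s,t):\ s\cup t=x}N(s,t) & \text{for (2)},\\[12pt]
\dfrac1{|O(x)|}\displaystyle\sum_{s\in O(x)}a(s) & \text{for (3)}.
\end{cases}$$

The middle sum has exactly $I(x)(I(x)-1)$ terms, one for each ordered pair of distinct $k$-node CISes inside $x$. So in every case $W(x)$ is an average of arc counts, or an average of such averages, and $N_{\min}\le W(x)\le N_{\max}$. The $M$ arc counts sum to $B$, so $N_{\max}\ge B/M$. For every $A\subseteq C$ we obtain

$$\frac{W(A)}{W(C)}\ \ge\ \frac{|A|\,N_{\min}}{|C|\,N_{\max}}\ =\ \frac{|A|}{|C|}\Big(1-\frac{D_B}{N_{\max}}\Big)\ \ge\ \frac{|A|}{|C|}-\frac{MD_B}{B}.$$

Taking $A=C_i$ and then $A=C\setminus C_i$ gives (4). The remaining assertions follow from (4) and Theorem 3.2. ∎
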